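# GSURE for convex regularization: oracle inequalities in the Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of the regularization parameter for an arbitrary convex regularizer, given finitely many linear measurements with Gaussian noise of known variance. We use a version of GSURE that estimates the Bregman distance to the solution and needs no inverse of the operator. Minimizing a weighted and penalized form of it over a finite grid gives an oracle inequality with leading constant arbitrarily close to one and an explicit remainder. The loss is the Bregman distance plus the part of the prediction error that the weight discards. For strongly convex regularizers on a Hilbert space, the inequality holds for the Bregman distance alone.

Suppose in addition that the operator is injective and finely discretized, with squared singular values $O(k^{-\eta})$, $\eta>1$. Then the method converges without any source condition. Under a local smoothness condition, and unless the solution minimizes the regularizer, its risk is at most $1+o(1)$ times that of the best deterministic parameter. This covers positivity constraints and the elastic net for Sobolev smoothing operators and continuous nonzero solutions.

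*Keywords:* Inverse problems, SURE, convex regularization, Bregman distance, oracle inequality

## 1. Introduction

We want to recover an element $f$ of a real Banach space $X$ from the data

$$y=Bf+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n), \tag{1}$$

where $\sigma>0$ is known. The bounded linear operator $B:X\to\mathbb R^n$ typically discretizes a compact operator, and it need not be injective. The reconstruction $f_\alpha$ minimizes

$$J_\alpha(x)=\tfrac12\|Bx-y\|^2+\alpha R(x), \tag{2}$$

where $R:X\to\mathbb R\cup\{+\infty\}$ is convex. Examples are the squared norm, the $\ell^1$ norm, total variation and entropy, with or without convex constraints.

A common way to choose $\alpha$ is to minimize Stein's unbiased risk estimate (SURE) [2]. Its generalization GSURE measures the error in the space of the unknown, and it is widely applied to non-quadratic regularizers [3, 4, 5, 6]. Lucka et al. [7] found that it often selects far too small a parameter in ill-posed problems. Sixou [1] asked when such rules reach the best possible reconstruction. He derived rates for linear filters by balancing the orders of magnitude of the terms of the criterion. That calculation does not control the random minimizer, and it does not cover non-quadratic $R$.

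For linear filters, the random minimizer has been analyzed in depth. Oracle inequalities with leading constant close to one were proved in [8, 9, 10, 11], and order optimality of the predictive SURE in [12]. These proofs rely on a basis that diagonalizes all the estimators. Even for quadratic Tikhonov regularization, the universal bound of [11] contains a term of order $\sigma^2\sqrt n/\alpha$, as its author points out.

Less is known for convex $R$. The usual error measure is the Bregman distance [13]. Rates are available under source conditions, for a priori choices [14] and for Lepskii-type rules [15], but they do not compare the selected parameter with the one that is actually best for $f$. The oracle inequalities of Bellec and Zhang [16] for SURE-tuned nonlinear estimators concern the prediction error. The lack of efficiency results for SURE-based selection is noted in [17, Remark 17].

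This paper proves oracle inequalities in the space of the unknown for the nonlinear method (2).

- **Arbitrary convex $R$ and arbitrary $B$ (Theorem 5.2).** The inequality has leading constant $1+5\varepsilon$. Its loss is the Bregman distance plus a weighted prediction error, and the parameter ranges over a finite grid.
- **Two special cases (Corollaries 5.3 and 5.4).** For strongly convex $R$ on a Hilbert space, the loss is the Bregman distance itself, and an effective dimension replaces $n$ in the remainder. For the $\ell^1$ norm, with the full prediction term in the loss, the remainder is $\sigma^2/(\varepsilon\alpha)$ times logarithms, for every matrix $B$.
- **Asymptotic optimality (Theorem 5.5).** Let $R$ be strongly convex, and let the problem be mildly ill-posed and finely discretized. Under the local condition of Section 4.2, the Bregman risk is at most $1+o(1)$ times its infimum over all $\alpha>0$.

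We know of no earlier inequality of this kind with leading constant tending to one for general convex regularizers.

Several ingredients are borrowed. The unbiasedness of the criterion is a direct application of Stein's lemma. We recall the use of a Bregman risk being suggested in the outlook of [7], and we claim no priority for the unweighted formula. Other Bregman versions of SURE appear in [18]. Weighting by a regularized inverse comes from [1, 4], and a less regularized reference estimator is used for selection in [19]. Penalizing the fluctuations of the criterion follows the risk hull method [10, 11]. The step that takes the argument beyond linear filters is Lemma 5.1, an identity along the regularization path that replaces Kneip's ordering of linear smoothers [8].

Section 2 collects preliminaries. Section 3 introduces the risk estimate, and Section 4 gives the rule and the assumptions. The main results are proved in Section 5. Section 6 discusses their limits, and Section 7 checks the assumptions on examples.

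## 2. Preliminaries

### 2.1. Regularized solutions and Bregman distance

Throughout, $R$ is convex, $R(f)<\infty$, and $J_\alpha$ has a minimizer for every $y$ and every $\alpha>0$. Set

$$r_\alpha=y-Bf_\alpha,\qquad e_\alpha=B(f_\alpha-f)=\sigma\xi-r_\alpha .$$

The optimality condition says that $p_\alpha=B^*r_\alpha/\alpha$ belongs to $\partial R(f_\alpha)$. The Bregman distance and its risk are

$$D(\alpha)=R(f)-R(f_\alpha)-\langle p_\alpha,f-f_\alpha\rangle=R(f)-R(f_\alpha)+\frac{\langle r_\alpha,e_\alpha\rangle}{\alpha},\qquad L(\alpha)=E\,D(\alpha). \tag{3}$$

We have $D(\alpha)\ge0$. For $R=\frac12\|\cdot\|^2$ on a Hilbert space, $D(\alpha)=\frac12\|f_\alpha-f\|^2$. The following facts are classical.

**Lemma 2.1.** *The quantities $Bf_\alpha$ and $R(f_\alpha)$ do not depend on the choice of the minimizer. The map $y\mapsto Bf_\alpha$ is 1-Lipschitz. Almost everywhere, its Jacobian $S_\alpha$ is symmetric with $0\preceq S_\alpha\preceq I$.*

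*Proof.* Let $x$ be the difference of two minimizers for data that differ by $z$. Monotonicity of $\partial R$ gives $\|Bx\|^2\le\langle z,Bx\rangle$, which proves the first two claims. The vector $Bf_\alpha$ is a subgradient at $y$ of the convex function

$$y\mapsto\max_x\{\langle y,Bx\rangle-\tfrac12\|Bx\|^2-\alpha R(x)\}.$$

Being continuous in $y$, it is the gradient of this function. The last claim follows. ∎

We write $\mathrm{df}_\alpha=\operatorname{tr}S_\alpha$ for the degrees of freedom. The Frobenius norm satisfies $\|S_\alpha\|_F^2\le\mathrm{df}_\alpha$. The proof also shows that $R(f_\alpha)$ is continuous in $y$ and grows at most quadratically, so $L(\alpha)$ is finite.

### 2.2. Strong convexity and effective dimension

Some of our results use the following assumption.

**(SC)** *$X$ is a Hilbert space, $R$ is lower semicontinuous, and $R-\frac12\|\cdot\|^2$ is convex.*

Any other positive modulus of strong convexity reduces to this one by rescaling $R$. The Tikhonov filter and the effective dimension are

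$$W_\gamma=BB^*(BB^*+\gamma I)^{-1},\qquad N(\gamma)=\operatorname{tr}W_\gamma .$$

Since $W_\gamma=B(B^*B+\gamma I)^{-1}B^*$, the Cauchy–Schwarz inequality gives

$$\langle z,Bx\rangle^2\le\langle W_\gamma z,z\rangle\,\big(\|Bx\|^2+\gamma\|x\|^2\big). \tag{4}$$

**Lemma 2.2.** *Under (SC),*

$$\|f_\alpha-f\|^2\le2D(\alpha),\qquad \mathrm{df}_\alpha\le N(\alpha),\qquad \langle(I-W_\gamma)e_\alpha,e_\alpha\rangle\le2\gamma D(\alpha).$$

*Proof.* The first bound is strong convexity. With $x,z$ as in the proof of Lemma 2.1, strong monotonicity gives $\|Bx\|^2+\alpha\|x\|^2\le\langle z,Bx\rangle$. By (4), $\langle z,Bx\rangle\le\langle W_\alpha z,z\rangle$, so $S_\alpha\preceq W_\alpha$. The third bound follows from the first and from $B^*(I-W_\gamma)B\preceq\gamma I$. ∎

### 2.3. An exponential form of Stein's lemma

For a Lipschitz map $g:\mathbb R^n\to\mathbb R^n$, evaluated at $\xi$, put

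$$\delta(g)=\langle\xi,g\rangle-\operatorname{div}g,\qquad Q(g)=\tfrac12\|g\|^2+\|\nabla g\|_F^2 .$$

Stein's lemma [2] states that $E\,\delta(g)=0$. We also need a tail bound. It comes from the Gaussian change of variables, a standard tool on Wiener space [20].

**Lemma 2.3.** *Let $u>0$ and $\ell\in\mathbb R$.*

*(a) If $ug$ is $\frac12$-Lipschitz, then $E\,[\delta(g)-uQ(g)-\ell/u]_+\le e^{-\ell}/u$.*

*(b) If $W$ is symmetric, $0\preceq W\preceq I$ and $u\le\frac14$, then $E\,[\delta(W\xi)-2u\operatorname{tr}W^2-\ell/u]_+\le e^{-\ell}/u$.*

*Proof.* (a) The map $z\mapsto z-ug(z)$ is Lipschitz and injective. Changing variables in the Gaussian integral gives

$$E\Big[\det(I-u\nabla g)\exp\big(u\langle\xi,g\rangle-\tfrac{u^2}{2}\|g\|^2\big)\Big]\le1 .$$

A matrix $T$ of operator norm at most $\frac12$ satisfies $|\operatorname{tr}T^k|\le2^{2-k}\|T\|_F^2$ for $k\ge2$. Hence

$$\log\det(I-T)=-\sum_{k\ge1}\frac{\operatorname{tr}T^k}{k}\ge-\operatorname{tr}T-\|T\|_F^2 .$$

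Therefore $E\exp(u\delta(g)-u^2Q(g))\le1$. Conclude with $x_+\le e^x$.

(b) Let $w_i$ be the eigenvalues of $W$. Then

$$\log E\,e^{u\delta(W\xi)}=\sum_i\big(-\tfrac12\log(1-2uw_i)-uw_i\big)\le2u^2\operatorname{tr}W^2 ,$$

and we conclude in the same way. ∎

## 3. The SURE principle for the Bregman distance

In (3), the unknown enters only through $Bf$ and the constant $R(f)$. Stein's lemma therefore applies without inverting $B$.

A *weight* is a deterministic symmetric matrix $W$ with $0\preceq W\preceq I$. We associate with it the loss

$$D_W(\alpha)=D(\alpha)+\frac{\langle(I-W)e_\alpha,e_\alpha\rangle}{\alpha}\ \ge\ D(\alpha) \tag{5}$$

and the observable criterion

$$G(\alpha,W)=-R(f_\alpha)+\frac{\sigma^2\operatorname{tr}W+\sigma^2\operatorname{tr}\big((I-2W)S_\alpha\big)-\langle Wr_\alpha,r_\alpha\rangle}{\alpha}. \tag{6}$$

**Proposition 3.1.** *Regard $e_\alpha$ as a function of $\xi$. Then, almost surely,*

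$$D_W(\alpha)-R(f)-G(\alpha,W)=\frac\sigma\alpha\,\delta\big((I-2W)e_\alpha+\sigma W\xi\big). \tag{7}$$

*In particular, $G(\alpha,W)$ is an unbiased estimate of $E\,D_W(\alpha)-R(f)$.*

*Proof.* Since $r_\alpha=\sigma\xi-e_\alpha$,

$$D_W(\alpha)=R(f)-R(f_\alpha)+\frac{\sigma\langle\xi,e_\alpha\rangle-\langle We_\alpha,e_\alpha\rangle}{\alpha}$$

and

$$\langle Wr_\alpha,r_\alpha\rangle-\langle We_\alpha,e_\alpha\rangle=\sigma^2\langle W\xi,\xi\rangle-2\sigma\langle\xi,We_\alpha\rangle .$$

Subtract (6) and use $\nabla_\xi e_\alpha=\sigma S_\alpha$. ∎

The two extreme weights correspond to the two criteria studied in [1].

- For $W=I$, the loss is $D(\alpha)$. If $R=\frac12\|\cdot\|^2$ and $B$ is invertible, then $2G(\alpha,I)$ is the usual GSURE [1, Eq. 105] up to a term independent of $\alpha$. The error (7) contains $\sigma^2(\|\xi\|^2-n)/\alpha$, whose standard deviation grows like $\sqrt n$.
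- For $W=0$, the criterion is $\sigma^2\mathrm{df}_\alpha/\alpha-R(f_\alpha)$. Like [1, Eq. 48], it combines the value of the regularizer with a divergence. The $\sqrt n$ term is absent, but the loss becomes $D_0(\alpha)=D(\alpha)+\|e_\alpha\|^2/\alpha$.

Under (SC), the weight $W_{\varepsilon\alpha}$ has both advantages. It replaces $n$ by at most $N(\varepsilon\alpha)$, and by Lemma 2.2 it changes the loss by a factor of at most $1+2\varepsilon$.

## 4. Parameter choice rule and smoothness assumptions

### 4.1. The rule

Fix $0<\varepsilon\le\frac18$. A *candidate* is a triple $\theta=(\alpha,W,s)$, where $\alpha>0$, $W$ is a weight and $0<s\le\varepsilon$. Let $\Theta$ be a deterministic set of $M$ candidates, and let $\bar\alpha$ be the largest $\alpha$ that occurs in it. Define

$$\ell_\theta=\log\frac{M\bar\alpha}{s\alpha},\qquad \operatorname{pen}(\theta)=\frac{\sigma^2}{\alpha}\Big[7s\big(\mathrm{df}_\alpha+\operatorname{tr}W^2\big)+\frac{4\ell_\theta}{s}\Big]. \tag{8}$$

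Note that $\ell_\theta\ge\log8>2$. The rule is

$$\hat\theta=(\hat\alpha,\hat W,\hat s)\in\operatorname*{argmin}_{\theta\in\Theta}\ \big\{G(\alpha,W)+\operatorname{pen}(\theta)\big\}, \tag{9}$$

with ties broken in a fixed order. The same data are used for reconstruction and for selection.

### 4.2. Degree of ill-posedness and local smoothness

The following two assumptions are used only for the asymptotic results of Section 5.4.

**(I)** *$A:X\to Y$ is a compact injective operator between Hilbert spaces. The eigenvalues of $A^*A$ satisfy $\rho_k=O(k^{-\eta})$ with $\eta>1$. We have $B=Q_nA$, where $Q_n$ is an orthogonal projector of rank $n=n(\sigma)$ whose range is identified with $\mathbb R^n$.*

The discretization error is $\nu_n=\|(I-Q_n)A\|$. The eigenvalues of $BB^*$ are bounded by the $\rho_k$. Comparison with an integral therefore gives, uniformly in $n$,

$$N(\alpha)\le C\alpha^{-1/\eta}\qquad(\alpha>0). \tag{10}$$

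**(LS)** *The solution $f$ does not minimize $R$. Moreover, there are $c_1,c_2,\kappa,r_0>0$ such that for every $m\ge1$ there exist orthonormal vectors $u_1,\dots,u_m\in X$ with*

$$c_1m^{-\eta/2}\|u\|\le\|Au\|\le c_2m^{-\eta/2}\|u\|\qquad\text{for all }u\in\operatorname{span}(u_1,\dots,u_m), \tag{11}$$

$$R(f+u)+R(f-u)-2R(f)\le\kappa\|u\|^2\qquad\text{for all }u=\frac z{\sqrt m}\sum_{j=1}^m\pm u_j,\quad 0\le z\le r_0. \tag{12}$$

Thus $R$ must be smooth at $f$ in sufficiently many directions at each scale. This is not a source condition. Section 7 shows that it allows non-differentiable regularizers and active constraints.

## 5. Estimates of the risk

### 5.1. Comparison of two parameters

Write $D_{\alpha\beta}=R(f_\beta)-R(f_\alpha)-\langle p_\alpha,f_\beta-f_\alpha\rangle\ge0$.

**Lemma 5.1.** *Let $0<\beta<\alpha$, $\tau=1/\beta-1/\alpha$ and $g=e_\beta/\beta-e_\alpha/\alpha$. For every realization of the noise,*

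$$\|g\|^2+\frac{D_{\alpha\beta}}{\beta}+\frac{D_{\beta\alpha}}{\alpha}=\tau\big[D(\alpha)-D(\beta)+\sigma\langle\xi,g\rangle\big]. \tag{13}$$

*Proof.* The definitions give

$$D(\alpha)-D(\beta)=D_{\alpha\beta}+\langle p_\alpha-p_\beta,f_\beta-f\rangle,$$

and the same holds with $\alpha$ and $\beta$ exchanged. Moreover $p_\alpha-p_\beta=B^*(g-\tau\sigma\xi)$. Hence

$$D(\alpha)-D(\beta)=D_{\alpha\beta}+\langle g-\tau\sigma\xi,e_\beta\rangle,\qquad D(\beta)-D(\alpha)=D_{\beta\alpha}-\langle g-\tau\sigma\xi,e_\alpha\rangle .$$

Divide the first equality by $\beta$ and the second by $\alpha$, and add them. ∎

The error (7) contains the term $\sigma\delta(e_\alpha/\alpha)$, which for smooth solutions can be much larger than the risk. Only its differences between two parameters affect the selection. Lemma 5.1 lets us bound these differences in terms of the Bregman distance.

### 5.2. The oracle inequality

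**Theorem 5.2.** *Under the assumptions of Section 2.1, for every finite set $\Theta$ of candidates, the rule (9) satisfies*

$$E\,D(\hat\alpha)\ \le\ E\,D_{\hat W}(\hat\alpha)\ \le\ \min_{\theta=(\alpha,W,s)\in\Theta}\Big\{(1+5\varepsilon)\,E\,D_W(\alpha)+2\,E\operatorname{pen}(\theta)\Big\}. \tag{14}$$

To see the size of the remainder, put $d=E\,\mathrm{df}_\alpha+\operatorname{tr}W^2$. For $1/s=\max\{1/\varepsilon,\sqrt d\}$, we have

$$E\operatorname{pen}(\theta)\le\frac{8\sigma^2\ell_\theta}{\alpha}\max\{1/\varepsilon,\sqrt d\}.$$

The value of $d$ need not be known, because $\Theta$ may list several dyadic values of $s$ for each pair $(\alpha,W)$.

*Proof.* Replacing $(B,y,\alpha)$ by $(B/\sigma,y/\sigma,\alpha/\sigma^2)$ leaves the losses, the criterion and the penalty unchanged. We may thus assume $\sigma=1$. Write $D_\theta=D_W(\alpha)$, $G_\theta=G(\alpha,W)$ and $v_\alpha=e_\alpha/\alpha$. By (7),

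$$D_\theta=R(f)+G_\theta+Z_\theta-\delta(v_\alpha),\qquad Z_\theta=\frac{\delta\big(2(I-W)e_\alpha\big)+\delta(W\xi)}{\alpha}, \tag{15}$$

and $E\,Z_\theta=0$. The definition of $\ell_\theta$ gives

$$\frac{e^{-\ell_\theta}}{\alpha s}=\frac1{M\bar\alpha}. \tag{16}$$

*Step 1: estimate of $Z_\theta$.* The map $2(I-W)e_\alpha$ is 2-Lipschitz, and

$$Q\big(2(I-W)e_\alpha\big)\le2\langle(I-W)e_\alpha,e_\alpha\rangle+4\,\mathrm{df}_\alpha .$$

Apply both parts of Lemma 2.3 with $u=s$ and $\ell=\ell_\theta$. This yields

$$Z_\theta\le2\varepsilon\big(D_\theta-D(\alpha)\big)+\frac1\alpha\Big[4s\,\mathrm{df}_\alpha+2s\operatorname{tr}W^2+\frac{2\ell_\theta}{s}\Big]+U_\theta, \tag{17}$$

where $U_\theta\ge0$ and, by (16), $E\,U_\theta\le2/(M\bar\alpha)$.

*Step 2: estimate of the differences of $\delta(v_\alpha)$.* Take two candidates $\theta_1,\theta_2$ with $\alpha_1<\alpha_2$. Put $t_i=1/\alpha_i$, $d_i=\mathrm{df}_{\alpha_i}$ and $g=v_{\alpha_1}-v_{\alpha_2}$.

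We have $\nabla g=t_1S_{\alpha_1}-t_2S_{\alpha_2}$, so $g$ is $t_1$-Lipschitz. Since $\operatorname{tr}(S_{\alpha_1}S_{\alpha_2})\ge0$,

$$\|\nabla g\|_F^2\le t_1^2d_1+t_2^2d_2\le t_1(t_1d_1+t_2d_2).$$

Lemma 5.1, with $\tau=t_1-t_2\le t_1$, gives

$$\frac{\|g\|^2}{t_1}\le D(\alpha_2)+\langle\xi,g\rangle=D(\alpha_2)+\delta(g)+t_1d_1-t_2d_2 .$$

Combining the two bounds, we obtain

$$\frac{Q(g)}{t_1}\le D(\alpha_2)+2t_1d_1+|\delta(g)| .$$

Now apply Lemma 2.3(a) to $g$ and to $-g$, with $u=s_1/t_1$ and $\ell=\ell_{\theta_1}$. With the notation $\pi(\theta)=(2s\,\mathrm{df}_\alpha+\ell_\theta/s)/\alpha$, the result is

$$|\delta(g)|\le s_1D(\alpha_2)+s_1|\delta(g)|+\pi(\theta_1)+V,\qquad V\ge0,\quad E\,V\le\frac2{M\bar\alpha}.$$

Since $s_1\le\frac18$, the term $s_1|\delta(g)|$ can be moved to the left side.

Fix $\theta_*\in\Theta$, with parameter $\alpha_*$. It follows that for every $\theta\in\Theta$,

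$$|\delta(v_\alpha)-\delta(v_{\alpha_*})|\le\tfrac87\big[\varepsilon D(\alpha)+\varepsilon D(\alpha_*)+\pi(\theta)+\pi(\theta_*)+V_\theta\big], \tag{18}$$

where $V_\theta\ge0$ and $E\,V_\theta\le2/(M\bar\alpha)$. For $\alpha=\alpha_*$ this is trivial.

*Step 3: conclusion.* Add (17) and (18). We have $4+\frac{16}7\le7$, $2+\frac87\le4$ and $\frac87\pi\le\frac13\operatorname{pen}$. Hence, almost surely and for all $\theta\in\Theta$,

$$Z_\theta+|\delta(v_\alpha)-\delta(v_{\alpha_*})|\le\operatorname{pen}(\theta)+2\varepsilon D_\theta+\tfrac87\varepsilon D_{\theta_*}+\tfrac13\operatorname{pen}(\theta_*)+T, \tag{19}$$

where $T=\sum_\theta(U_\theta+\frac87V_\theta)$ satisfies $E\,T\le5/\bar\alpha$.

On the event $\{\hat\theta=\theta\}$ we have $G_\theta+\operatorname{pen}(\theta)\le G_{\theta_*}+\operatorname{pen}(\theta_*)$. By (15), this implies

$$D_\theta\le D_{\theta_*}+\operatorname{pen}(\theta_*)-\operatorname{pen}(\theta)-Z_{\theta_*}+Z_\theta+|\delta(v_\alpha)-\delta(v_{\alpha_*})| .$$

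Inserting (19), we find

$$(1-2\varepsilon)D_{\hat\theta}\le\big(1+\tfrac87\varepsilon\big)D_{\theta_*}+\tfrac43\operatorname{pen}(\theta_*)-Z_{\theta_*}+T .$$

Take expectations. Since $\operatorname{pen}(\theta_*)\ge64/\bar\alpha$,

$$(1-2\varepsilon)\,E\,D_{\hat\theta}\le\big(1+\tfrac87\varepsilon\big)E\,D_{\theta_*}+\tfrac32E\operatorname{pen}(\theta_*).$$

Dividing by $1-2\varepsilon\ge\frac34$ gives (14). ∎

### 5.3. Strongly convex and sparse regularizers

In both corollaries, $\mathcal A$ is a finite set of parameters, and $\Theta$ contains one candidate for each $\alpha\in\mathcal A$. We write $\ell_\alpha$ for $\ell_\theta$.

**Corollary 5.3.** *Assume (SC). Take $W=W_{\varepsilon\alpha}$ and $1/s=\max\{1/\varepsilon,\sqrt{N(\varepsilon\alpha)}\}$. Then*

$$E\,D(\hat\alpha)\le\min_{\alpha\in\mathcal A}\Big\{(1+9\varepsilon)L(\alpha)+\frac{22\,\sigma^2\ell_\alpha}{\alpha}\max\big\{1/\varepsilon,\sqrt{N(\varepsilon\alpha)}\big\}\Big\}. \tag{20}$$

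*Proof.* Lemma 2.2 gives $D_W(\alpha)\le(1+2\varepsilon)D(\alpha)$ and $\mathrm{df}_\alpha+\operatorname{tr}W^2\le2N(\varepsilon\alpha)\le2/s^2$. Hence $\operatorname{pen}(\theta)\le11\sigma^2\ell_\alpha/(\alpha s)$. Apply (14) and $(1+5\varepsilon)(1+2\varepsilon)\le1+9\varepsilon$. ∎

**Corollary 5.4.** *Let $X=\mathbb R^K$, $R=\|\cdot\|_1$, and let $B$ be any $n\times K$ matrix. Take $W=0$ and $s=\varepsilon/(28\log(4K))$. Then the loss $D_0(\alpha)=D(\alpha)+\|e_\alpha\|^2/\alpha$ satisfies*

$$E\,D_0(\hat\alpha)\le\min_{\alpha\in\mathcal A}\Big\{(1+9\varepsilon)E\,D_0(\alpha)+\frac{252\,\sigma^2\ell_\alpha\log(4K)}{\varepsilon\alpha}\Big\}.$$

*Proof.* Let $k$ be the rank of the columns of $B$ indexed by the support of $f_\alpha$, and let $d=E\,\mathrm{df}_\alpha$. Tibshirani and Taylor [21, Theorem 2] proved that $d=E\,k$ for every matrix $B$.

For a set $F$ of columns, let $\Pi_F$ be the orthogonal projector onto the span of $F$ and $Bf$. Put

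$$T=\max_F\big\{\|\Pi_F\xi\|^2-4|F|\log(4K)\big\}.$$

Then $E\,e^{T/4}\le\sum_{j\ge0}K^j2^{(j+1)/2}(4K)^{-j}<e$, so $E\,T\le4$.

The vector $e_\alpha$ lies in the range of some $\Pi_F$ with $|F|=k$. Stein's lemma and the Cauchy–Schwarz inequality give

$$\sigma^2d^2=\big(E\langle\xi,e_\alpha\rangle\big)^2\le E\|e_\alpha\|^2\,\big(4d\log(4K)+4\big).$$

Hence $d\le1+8\sigma^{-2}\log(4K)\,E\|e_\alpha\|^2$. It follows that

$$2E\operatorname{pen}(\theta)\le4\varepsilon\,E\,D_0(\alpha)+\frac{9\sigma^2\ell_\alpha}{\alpha s},$$

and (14) completes the proof. ∎

### 5.4. Convergence and optimality for mildly ill-posed problems

For small $\sigma$, we use the rule of Corollary 5.3 with

$$\varepsilon=\frac1{\log(1/\sigma)},\qquad \mathcal A=\{(1-\varepsilon^2)^j:\ j=0,1,\dots\}\cap[\sigma^2,1]. \tag{21}$$

This choice requires no knowledge of $\eta$ or of the smoothness of $f$.

**Theorem 5.5.** *Assume (SC) and (I), with $A$, $R$ and $f$ fixed, and let $\sigma\to0$.*

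*(i) If $\nu_n\to0$, then $E\|f_{\hat\alpha}-f\|^2\le2E\,D(\hat\alpha)\to0$.*

*(ii) If $\nu_n=O(\sigma)$ and $(A^*A)^\mu w\in\partial R(f)$ for some $w\in X$ and $0<\mu\le\frac12$, then*

$$E\,D(\hat\alpha)=O\big(\sigma^{4\mu/(2\mu+1+1/\eta)}\big).$$

*(iii) If $\nu_n=O(\sigma^\eta)$ and (LS) holds, then*

$$E\,D(\hat\alpha)\le\Big(1+O\Big(\frac1{\log(1/\sigma)}\Big)\Big)\inf_{\alpha>0}E\,D(\alpha). \tag{22}$$

No upper bound on $n$ is imposed. The proof uses three lemmas. Below, $c$ and $C$ denote positive constants that do not depend on $\sigma$, $n$ or $\alpha$.

**Lemma 5.6.** *Under (SC),*

$$L(\alpha)\le b(\alpha)+\frac{\sigma^2N(\alpha)}{2\alpha},\qquad b(\alpha)=\max_x\Big\{R(f)-R(x)-\frac{\|B(x-f)\|^2}{2\alpha}\Big\}.$$

*Proof.* The function $\Psi(x)=\frac12\|B(x-f)\|^2+\alpha(R(x)-R(f))$ attains its minimum $-\alpha b(\alpha)$ at a deterministic point $x_\alpha$. By strong convexity,

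$$\Psi(x_\alpha+x)\ge-\alpha b(\alpha)+\tfrac12\big(\|Bx\|^2+\alpha\|x\|^2\big).$$

By (3), $\alpha D(\alpha)\le\sigma\langle\xi,e_\alpha\rangle-\Psi(f_\alpha)$. Taking $x=f_\alpha-x_\alpha$ and using (4), we get

$$\alpha D(\alpha)\le\alpha b(\alpha)+\sigma\langle\xi,B(x_\alpha-f)\rangle+\tfrac{\sigma^2}2\langle W_\alpha\xi,\xi\rangle .$$

Take expectations. ∎

**Lemma 5.7.** *Assume (SC). Let $0<\beta\le\alpha$ and $\zeta=1-\beta/\alpha$. Then*

$$\sqrt{L(\beta)}\le\sqrt{L(\alpha)}+\sqrt\omega,\qquad \omega=\frac{4\zeta\sigma^2N(\beta)}{\beta}.$$

*Proof.* Assume $\beta<\alpha$. Take $g$ as in Lemma 5.1 and put $\chi=\sigma E\langle\xi,g\rangle$. Since $D_{\alpha\beta}\ge\frac12\|f_\beta-f_\alpha\|^2$, identity (13) gives

$$E\Big[\|g\|^2+\frac{\|f_\beta-f_\alpha\|^2}{2\beta}\Big]\le\frac\zeta\beta\big[L(\alpha)-L(\beta)+\chi\big]. \tag{23}$$

In particular $L(\beta)\le L(\alpha)+\chi$, so we may assume $\chi>0$.

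We have $g=Bx$ with $x=\beta^{-1}[(f_\beta-f_\alpha)+\zeta(f_\alpha-f)]$, and

$$\beta\|x\|^2\le\frac2\beta\|f_\beta-f_\alpha\|^2+\frac{4\zeta^2}\beta D(\alpha).$$

Together with (23), this yields

$$E\big[\|Bx\|^2+\beta\|x\|^2\big]\le\frac{4\zeta}{\beta}\big(2L(\alpha)+\chi\big).$$

By (4) and the Cauchy–Schwarz inequality, $\chi^2\le\omega(2L(\alpha)+\chi)$. Thus $\chi\le\omega+\sqrt{2\omega L(\alpha)}$, and the claim follows. ∎

**Lemma 5.8.** *Under the assumptions of Theorem 5.5(iii), for all small $\sigma$ and all $\alpha>0$,*

$$L(\alpha)\ge c\min\big\{1,\ \alpha^2+\sigma^2\alpha^{-1-1/\eta}\big\}. \tag{24}$$

*Proof.* Write $L=L(\alpha)$. Lemma 2.2 gives $E\|e_\alpha\|^2\le2\|A\|^2L$. Since $p_\alpha\in\partial R(f_\alpha)$, every $u\in X$ satisfies

$$D(\alpha)\ge\frac{\langle\sigma\xi-e_\alpha,Bu\rangle}{\alpha}-\big[R(f+u)-R(f)\big]. \tag{25}$$

*A deterministic direction.* Fix $u$ with $\Delta=R(f)-R(f+u)>0$. Taking expectations in (25) gives

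$$L\ge\Delta-\alpha^{-1}\|A\|^2\|u\|\sqrt{2L}.$$

Hence $L\ge c\min\{1,\alpha^2\}$. It remains to prove $L\ge c\min\{1,\sigma^2\alpha^{-1-1/\eta}\}$ for $\alpha\le1$.

*A random direction.* Since $\nu_n=O(\sigma^\eta)$, there is $c_0>0$ such that, for $m\le c_0\sigma^{-2}$, inequality (11) holds with $B$ in place of $A$ and $c_1/2$ in place of $c_1$. Suppose that such an $m$ also satisfies

$$E\|e_\alpha-Ee_\alpha\|^2\le\Big(\frac{c_1}{6c_2}\Big)^2\sigma^2m. \tag{26}$$

For $0\le z\le r_0$, take

$$u=\frac z{\sqrt m}\sum_{j=1}^m\operatorname{sign}\big(\langle\xi,Bu_j\rangle\big)\,u_j .$$

The vectors $u$ and $-u$ have the same law. Hence $Eu=0$, and (12) gives $E[R(f+u)-R(f)]\le\kappa z^2/2$. Moreover,

$$E\langle\xi,Bu\rangle=\sqrt{\frac2\pi}\,\frac z{\sqrt m}\sum_j\|Bu_j\|\ge\frac{c_1}3\,z\,m^{(1-\eta)/2},$$

and, by (26),

$$E\langle e_\alpha,Bu\rangle=E\langle e_\alpha-Ee_\alpha,Bu\rangle\le\frac{c_1}6\,\sigma z\,m^{(1-\eta)/2}.$$

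So (25) gives $L\ge zq-\kappa z^2/2$, where $q=c_1\sigma m^{(1-\eta)/2}/(6\alpha)$. Choosing $z=\min\{r_0,q/\kappa\}$, we obtain

$$L\ge c\min\{1,\ \sigma^2m^{1-\eta}\alpha^{-2}\}. \tag{27}$$

*Choice of $m$.* The Gaussian Poincaré inequality and Lemma 2.2 bound the left side of (26) by $\sigma^2E\|S_\alpha\|_F^2\le\sigma^2N(\alpha)$. By (10), condition (26) holds for $m_1=\lceil C\alpha^{-1/\eta}\rceil$ with a suitable $C$.

The left side of (26) is also at most $2\|A\|^2L$. Hence either $L\ge c$, and we are done, or (26) also holds for $m_2=\lfloor c_0\sigma^{-2}\rfloor$. In the second case, (27) applies with $m=\min\{m_1,m_2\}$. Since $\eta>1$ and $\alpha\le1$, we have $m^{1-\eta}\ge c\,\alpha^{1-1/\eta}$. This proves the lemma. ∎

*Proof of Theorem 5.5.* The grid (21) has $O(\log^3(1/\sigma))$ points. By (10), $1/s\le C\varepsilon^{-1}\alpha^{-1/(2\eta)}$, and therefore $\ell_\alpha\le C\log(1/\sigma)$. Corollary 5.3 gives, for every $\beta\in\mathcal A$,

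$$E\,D(\hat\alpha)\le(1+9\varepsilon)L(\beta)+C\log^2(1/\sigma)\,\sigma^2\beta^{-1-1/(2\eta)}. \tag{28}$$

(i) Take $\beta\in\mathcal A$ with $\beta\asymp\sqrt\sigma$. By (28), (10) and Lemma 5.6, it is enough to show that $b(\beta)\to0$. The maximizer $x_\beta$ satisfies

$$R(x_\beta)\le R(f),\qquad \|B(x_\beta-f)\|^2\le2\beta\,(R(f)-\min R).$$

So $x_\beta$ is bounded and, since $\nu_n\to0$, $A(x_\beta-f)\to0$. As $A$ is injective, $x_\beta$ converges weakly to $f$. We have $0\le b(\beta)\le R(f)-R(x_\beta)$, and weak lower semicontinuity of $R$ gives $b(\beta)\to0$.

(ii) For $x\in X$, put $h=x-f$ and $q^2=\|h\|^2+\|Bh\|^2/\beta$. Then $\|Ah\|^2\le(\beta+\nu_n^2)q^2$. The interpolation inequality gives

$$\|(A^*A)^\mu h\|\le\|Ah\|^{2\mu}\|h\|^{1-2\mu}\le(\beta+\nu_n^2)^\mu q .$$

By strong convexity, $R(f)-R(x)\le\|w\|\,\|(A^*A)^\mu h\|-\frac12\|h\|^2$. Hence

$$b(\beta)\le\max_{q\ge0}\big\{\|w\|(\beta+\nu_n^2)^\mu q-\tfrac12q^2\big\}=\tfrac12\|w\|^2(\beta+\nu_n^2)^{2\mu}.$$

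Now use Lemma 5.6, (10) and (28) with $\beta\asymp\sigma^{2/(2\mu+1+1/\eta)}$.

(iii) Let $L_*=\inf_{\alpha>0}L(\alpha)$. Lemma 5.8 shows that $L_*>0$, and the proof of (i) shows that $L_*\to0$. Take any $\alpha$ with $L(\alpha)\le2L_*$. For small $\sigma$, (24) gives

$$\alpha^2+\sigma^2\alpha^{-1-1/\eta}\le CL(\alpha). \tag{29}$$

The right side tends to zero, so $2\sigma^2\le\alpha\le1$ for small $\sigma$. Thus $\mathcal A$ contains a point $\beta$ with $(1-\varepsilon^2)\alpha\le\beta\le\alpha$. In Lemma 5.7 we have $\omega\le C\varepsilon^2L(\alpha)$, by (10) and (29). Therefore

$$L(\beta)\le(1+C\varepsilon)L(\alpha).$$

With $\vartheta=1/(6\eta+2)$, inequality (29) also gives

$$\sigma^2\alpha^{-1-1/(2\eta)}=\sigma^{2\vartheta}\,(\alpha^2)^{\vartheta}\,\big(\sigma^2\alpha^{-1-1/\eta}\big)^{1-\vartheta}\le C\sigma^{2\vartheta}L(\alpha).$$

Inserting both bounds in (28), we obtain

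$$E\,D(\hat\alpha)\le\big(1+C\varepsilon+C\sigma^{2\vartheta}\log^2(1/\sigma)\big)L(\alpha).$$

Taking the infimum over such $\alpha$ proves (22). ∎

## 6. Discussion

For $R=\frac12\|\cdot\|^2$, the condition in Theorem 5.5(ii) is the Hölder source condition of [1]. The rate has the form computed there for GSURE, with $1/\eta$ in place of $\eta$. The exponent $1/\eta$ appears because $\rho_k\asymp k^{-\eta}$ leaves about $\alpha^{-1/\eta}$ eigenvalues above $\alpha$. Here the rate is proved for the random parameter selected by the modified criterion (9), and for every regularizer satisfying (SC).

**The Bregman distance cannot be replaced by the squared norm.** Let $R=\|\cdot\|_1$ on $\mathbb R^K$, $n=1$ and $Bx=x_1+\frac12(x_2+\dots+x_K)$. Then

$$f_\alpha=\big(\operatorname{sign}(y)(|y|-\alpha)_+,0,\dots,0\big).$$

The vectors $f=(1,0,\dots,0)$ and $f'=\frac2{K-1}(0,1,\dots,1)$ generate the same data, and $\|f-f'\|_2\ge1$. Every estimator therefore has mean squared error at least $\frac14$ at one of them.

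Yet $\alpha=\sigma$ gives mean squared error at most $4\sigma^2$ at $f$, and $\alpha=1$ gives at most $\sigma^2+4/(K-1)$ at $f'$. Let $\sigma\to0$ and then $K\to\infty$. No oracle inequality in the squared norm, with remainders like ours, can hold with a constant independent of $B$.

**The logarithm in the remainder is needed.** This is a standard two-point argument, as in [22]. Take $n=1$, $\sigma=1$, $B=\sqrt\rho$ and $R(x)=x^2/2$. Suppose that for every $\rho>0$ some estimator $\tilde f$ satisfies, for all $f$,

$$E(\tilde f-f)^2\le C\inf_{0<\alpha\le1}\Big\{E(f_\alpha-f)^2+\frac{\varphi(\alpha)}\alpha\Big\},$$

where $C$ is fixed and $\varphi(\alpha)=o(\log(1/\alpha))$ as $\alpha\to0$.

At $f=0$, the choice $\alpha=1$ shows that $E_0\tilde f^2=O(1)$ as $\rho\to0$. Now let $f^2=\log(1/\rho)/(2\rho)$. The Cauchy–Schwarz inequality, applied with the likelihood ratio, gives $|E_f\tilde f|=O(\rho^{-1/4})=o(|f|)$. The left side is thus at least $(1-o(1))f^2$. With $\alpha=\tau\rho$, the right side is at most $(C\tau^2+o(1))f^2$. This is a contradiction for small $\tau$.

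**What is not covered.** Theorem 5.2 applies to total variation, but (22) is proved only under strong convexity. We do not claim that the square-root term in (20) is optimal. The noise level and the traces in (6) are assumed to be known exactly. The numerical constants were not optimized, and the rule has not been tested numerically.

## 7. Examples

**Smooth regularizers.** Suppose that $\rho_k\asymp k^{-\eta}$, that $R$ has a Lipschitz gradient near $f$, and that $f$ does not minimize $R$. Then (LS) holds, with the singular vectors of indices $m,\dots,2m-1$. This includes quadratic Tikhonov regularization for every $f\ne0$.

**Non-smooth regularizers.** The next proposition only requires smoothness on a small part of the domain.

**Proposition 7.1.** *Let $X=L^2(\mathbb T^d)$ and $\|Ax\|\asymp\|x\|_{H^{-a}}$ with $a>d/2$. Let $R(x)=\int\psi(x(t))\,dt$, where $\psi$ is proper and lower semicontinuous and $\psi(z)-z^2/2$ is convex. Suppose that $\min R<R(f)<\infty$. Suppose also that, on some cube $\Omega$, $f$ takes its values in a compact interval near which $\psi$ is of class $C^2$. Then (SC) and (LS) hold, and $A$ satisfies (I), with $\eta=2a/d$.*

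*Proof.* Condition (SC) is clear. The operator $A$ is compact and injective, and the min–max principle gives $\rho_k\asymp k^{-2a/d}$.

Choose an integer $k\ge a/2$ and $\chi\in C_c^\infty((0,1)^d)$ such that $\phi=\Delta^k\chi$ has $L^2$ norm one. Place in $\Omega$ a family of $m$ disjoint cubes $t_j+(0,h)^d$ with $h\asymp m^{-1/d}$. The functions $u_j=h^{-d/2}\phi((\cdot-t_j)/h)$ are orthonormal.

Let $u$ be in their span. As the supports are disjoint, $\|u\|_{H^{2k}}\le Ch^{-2k}\|u\|$. Also $u=\Delta^kU$ with $\|U\|\le Ch^{2k}\|u\|$, so $\|u\|_{H^{-2k}}\le Ch^{2k}\|u\|$. Interpolation gives $\|u\|_{H^{\pm a}}\le Ch^{\mp a}\|u\|$. Since $\|u\|^2\le\|u\|_{H^a}\|u\|_{H^{-a}}$, we obtain $\|u\|_{H^{-a}}\asymp h^a\|u\|$. This is (11).

A function $u=zm^{-1/2}\sum_j\pm u_j$ is supported in $\Omega$ and satisfies $\|u\|_\infty\le Cz$. For small $r_0$, Taylor's formula for $\psi$ gives (12). ∎

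For these operators and $\nu_n=O(\sigma^\eta)$, the optimality property (22) holds in each of the following cases.

| Method | $\psi(z)$ | Solutions covered |
|---|---|---|
| Tikhonov with positivity | $z^2/2$ on $[0,\infty)$, $+\infty$ elsewhere | continuous $f\ge0$, $f\not\equiv0$ |
| Elastic net | $z^2/2+\lambda\lvert z\rvert$, $\lambda>0$ fixed | continuous $f\not\equiv0$ |
| Entropy with an upper bound | $z\log z$ on $[0,1]$, $+\infty$ elsewhere | continuous nonconstant $f$ with values in $[0,1]$ |

In all three cases, $f$ may vanish on most of the domain.

## 8. Conclusion

With the error measured in the Bregman distance, GSURE extends to convex regularizers without any inversion of the operator. Its weighted and penalized form satisfies the oracle inequality (14) for every linear operator. The proof uses an identity along the regularization path and an exponential form of Stein's lemma in place of the spectral decomposition. For strongly convex regularizers and finely discretized, mildly ill-posed problems with $\eta>1$, the method converges. Under the local condition (LS), it is asymptotically as accurate in Bregman risk as the best deterministic parameter for the given solution.
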